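# RANDOM LIMITS OF PROJECTED STOCHASTIC APPROXIMATIONS AT A REDUCIBLE BOUNDARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies projected Stochastic Approximations with decreasing gains $a_n$, driven by a finite-state Markov chain that has one recurrent class except on one face of the parameter set, where it has several. The transition probabilities are polynomial in the distance to that face, as when a controller randomizes between two policies. We assume that their orders of vanishing are constant along the face, that the face attracts the mean ODE, that certain class averages of the drift do not vanish, and that the gains vary regularly.

The iterates then follow a *randomly switched* ODE, whose jump rates are computed from the model data. In a four-state example with a globally stable mean ODE, the iterates a.s. fail to converge, and one coordinate tends in law to the uniform distribution.

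We also find how much forced exploration restores the ODE method. If the slowest transitions between classes have order $K$, it suffices to stay at a distance $\epsilon_n\gg a_n^{1/(K+1)}$ from the face. The exponent is sharp. For $a_n^{1/K}\ll\epsilon_n\lesssim a_n^{1/(K+1)}$, the limit is in general a different ODE, with weights given by a fluid queue.

**Keywords:** Stochastic Approximation, ODE method, reducible Markov chains, piecewise deterministic processes, fluid queues, exploration.

## 1. INTRODUCTION

A projected Stochastic Approximation with Markov noise updates a parameter in a compact convex set $G$ by

$$\eta_{n+1}=\Pi_G\{\eta_n+a_nf(\eta_n,X_{n+1})\},\tag{1.1}$$

where $X_{n+1}$ is drawn from row $X_n$ of a stochastic matrix $P(\eta_n)$. When $P(\eta)$ has a unique invariant law $\pi(\eta)$, the ODE method [12, 16] compares (1.1) with the projected ODE of the mean field $F(\eta)=\sum_x\pi(\eta,x)f(\eta,x)$.

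For finite chains, Ma, Makowski and Shwartz [15] reduced the hypotheses of this method to Lipschitz data, a single aperiodic recurrent class for every $\eta$, and stability of the ODE. They were motivated by constrained Markov decision problems, where a coordinate $u$ of $\eta$ is the probability of using one of two policies.

In that application, the recurrence condition is most doubtful where the projection acts. Randomization may connect all the states, while the pure policy at $u=0$ leaves several closed classes. Moreover, $u$ is driven to $0$ when the constraint it enforces is slack. This paper determines what the algorithm does then, under the nondegeneracy and attraction conditions of Section 2.

The field $F$ extends to a Lipschitz function on the face $u=0$, so one might expect the usual theorem to survive. It does not. In a class that pushes $u$ down, the noise keeps lifting $u$ to heights of order $a_n$. The chain can then leave the class with a probability of order $a_n$ per step, and each step takes $a_n$ units of ODE time. Changes of class therefore occur at a *finite rate on the time scale of the ODE*, however small the gains become.

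Theorem 2.1 identifies the resulting random limit. Theorems 2.3 and 2.4 describe the effect of keeping $u$ above a vanishing floor. They show that it is not enough for the gain times the relaxation time of the chain to tend to zero.

The closest general results are those of Borkar [2] and Yaji and Bhatnagar [19]. They allow several invariant laws and obtain a differential inclusion containing all the corresponding averages; see also [3]. The inclusion does not say which of its solutions are followed, and in Example 3.1 it neither implies nor excludes convergence. Benaïm and Raimond [1] give sufficient conditions for averaging when ergodicity deteriorates slowly. Recent finite-time results for projected schemes [18] assume a unique invariant law.

Random limits are known in other settings. Freidlin and Koralov [9] find random branching when a slow variable crosses a point at which an ergodic class splits. Switched ODEs arise when the chain is *prescribed* to jump at a rate comparable to the gain [4, 8, 20]. Here the model is fixed, and the projection creates the slow rates. To our knowledge, this limit and the exploration threshold are new. We use several classical tools: the reduction of perturbed chains [7], fluid queues [17], perturbed test functions [11] and occupation measures [10].

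Section 2 states the results, and Section 3 gives examples. Section 4 contains the regularity properties and basic estimates. Sections 5 and 6 prove the two main limit theorems.

Functions on finite sets are written as columns, measures as rows, and $\mathbf 1$ is a column of ones. The positive constants $c,C$ may change from line to line.

## 2. SET-UP AND RESULTS

### The algorithm

Let $S$ be finite and let $G=[0,1]\times G_0$, with $G_0\subset\mathbb R^{p-1}$ compact and convex. Write $\eta=(u,v)$ and $f=(f^u,f^v)$, and call $\{0\}\times G_0$ the *wall*. Starting with $u_0\ge\epsilon_0$, consider

$$\eta_{n+1}=\Pi_{[\epsilon_{n+1},1]\times G_0}\{\eta_n+a_nf(\eta_n,X_{n+1})\},\qquad \mathbb P[X_{n+1}=y\mid\mathcal F_n]=p_{X_ny}(\eta_n),\tag{2.1}$$

where $\mathcal F_n$ is the past up to time $n$. The gains $a_n>0$ and floors $\epsilon_n\in[0,1)$ are nonincreasing, tend to zero, and satisfy

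$$\sum_na_n^2<\infty,\qquad a_n-a_{n+1}=O(a_n^2),\qquad \epsilon_n-\epsilon_{n+1}=O(a_n\epsilon_n).\tag{2.2}$$

These conditions imply $\sum_n a_n=\infty$, and they allow $a_n=A(n+1)^{-\gamma}$ with $\frac12<\gamma\le1$. The choice $\epsilon_n\equiv0$ gives (1.1).

Put $t_n=\sum_{m<n}a_m$, and let $v^{(n)}$ be the piecewise linear path with $v^{(n)}(t_m-t_n)=v_m$. The *projected ODE* of a field $b$ is $\dot\xi=\lim_{h\downarrow0}h^{-1}(\Pi\{\xi+hb(\xi)\}-\xi)$.

### The assumptions

**(A1)** Each $f(\cdot,x)$ is Lipschitz. Each $p_{xy}(u,v)$ is a polynomial in $u$ with Lipschitz coefficients in $v$. For $x\ne y$, its order of vanishing at $u=0$, possibly infinite, does not depend on $v$.

**(A2)** The matrix $P(\eta)$ has one recurrent class when $u>0$, while $P_0(v):=P(0,v)$ has at least two.

These assumptions give a hierarchy of classes, justified in Lemma 4.1. We usually omit the argument $v$. Start with $S_0=S$, $Q_0=P_0-I$ and $\psi_0=\pi_0=I$. Given the generator $Q_k$ on $S_k$, let $S_{k+1}$ be its set of recurrent classes. Let the columns of $A_k$ be their absorption probabilities, and the rows of $B_k$ their invariant laws. Set

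$$\psi_{k+1}=\psi_kA_k,\qquad\pi_{k+1}=B_k\pi_k,\qquad e^{tQ_{k+1}}=\lim_{u\downarrow0}\pi_{k+1}P(u,v)^{\lfloor t/u^{k+1}\rfloor}\psi_{k+1}.\tag{2.3}$$

Thus $Q_k$ describes the transitions of order $u^k$. We identify $i\in S_k$ with the support of row $i$ of $\pi_k$, a subset of $S$ that does not depend on $v$.

There is a least $K\ge1$ with $|S_{K+1}|=1$. Let $\theta=B_K$ be the invariant law of $Q_K$, and define the class drifts

$$\alpha_k(v)=\pi_kf^u(0,v,\cdot),\qquad\beta_k(v)=\pi_kf^v(0,v,\cdot).$$

The mean field extends to a Lipschitz function on $G$, with $F(0,v)=(\theta\alpha_K,\theta\beta_K)$. Its projected ODE is the *mean ODE*.

**(A3)** For $1\le k\le K$, no entry of $\alpha_k(v)$ vanishes for any $v$.

**(A4)** For every $v$, $\bar\alpha(v):=\theta\alpha_K<0$. Every solution of the mean ODE reaches the wall.

Split $S_k=S_k^-\cup S_k^+$ according to the sign of $\alpha_k$, and call the classes in $S_1^-$ *outward*. Put $\Lambda_k=\operatorname{diag}(\alpha_k)$ and $N_k=-\Lambda_k^{-1}Q_k$.

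### The switched ODE

Fix $\rho\ge0$. For an outward class $i$, let $X$ move in $i$ according to $P_0(v)$, and consider the Lindley recursion

$$W_{m+1}=[W_m+f^u(0,v,X_{m+1})]^+.\tag{2.4}$$

Its mean increment is negative, so $(W,X)$ has a unique stationary law [14]. Under that law, set

$$\lambda_{iy}(v)=\mathbb E\big[(\rho+W)\,\partial_up_{Xy}(0,v)\big],\qquad y\notin i.\tag{2.5}$$

Let $D_k$ be the invariant subspace of $N_k$ belonging to the eigenvalues with negative real part, and put

$$\mathcal D(v)=\mathbb R\mathbf 1+\psi_1D_1+\dots+\psi_KD_K\subset\mathbb R^S.$$

For each outward class $j$, exactly one vector $\Gamma_{\cdot j}(v)\in\mathcal D(v)$ equals $1$ on $j$ and $0$ on the other outward classes. The matrix $\Gamma$ is stochastic (Lemma 5.1). Define

$$R_{ij}(v)=\sum_{y\notin i}\lambda_{iy}(v)\Gamma_{yj}(v),\qquad i\neq j\text{ in }S_1^-.\tag{2.6}$$

Let $(V,J)$ be the following piecewise deterministic Markov process [6] on $G_0\times S_1^-$. While $J=i$, the point $V$ follows the projected ODE of $\beta_1(\cdot,i)$, and $J$ jumps to $j$ at rate $R_{ij}(V)$. Write $\mathbf E_{v,i}$ for its expectations.

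### The distorted weights

Consider a fluid queue whose environment has generator $Q_K$ and whose net input rates are $\alpha_K$. Its stationary law $\mu$ on $[0,\infty)\times S_K$ has second marginal $\theta$. The tails $\Theta_i(w)=\mu((w,\infty)\times\{i\})$ form the unique solution of

$$\Theta'\Lambda_K=\Theta Q_K,\qquad\Theta_i(0)=\theta_i\ \ (i\in S_K^+),\qquad\Theta(\infty)=0;\tag{2.7}$$

see [17] and Lemma 4.2. Put $\omega_0=1_{\{0\}}$ and

$$\omega_\kappa(w)=\Big(1+\frac{(K+1)w}{\kappa^{K+1}}\Big)^{-K/(K+1)}\quad(\kappa>0),\qquad \nu_i^\kappa(v)=\frac{\int\omega_\kappa(w)\,\mu(dw,i)}{\sum_j\int\omega_\kappa(w)\,\mu(dw,j)}.\tag{2.8}$$

### The results

Conditions (2.2) and (A1)–(A4) are assumed throughout. They imply $u_n\to0$ a.s. (Lemma 4.4), so the question is the behavior of $v_n$.

Call $m$ a *landing time* if $u_m=\epsilon_m$ and $X_m$ lies in an outward class. Let $J_n$ be the class occupied at the first landing time $m\ge n$, chosen arbitrarily if there is none.

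**Theorem 2.1** *Suppose $\epsilon_n/a_n\to\rho\in[0,\infty)$. For every bounded continuous functional $\mathcal G$ on $C([0,\infty),G_0)$,*

$$\mathbb E\big[\mathcal G(v^{(n)})-\mathbf E_{v_n,J_n}\mathcal G(V)\,\big|\,\mathcal F_n\big]\to0\qquad a.s.\tag{2.9}$$

**Corollary 2.2** *Under the hypothesis of Theorem 2.1, the following hold.*

*(i) If the rates $R(v)$ are irreducible for every $v$, then a.s. the limit set of $\{v_n\}$ is forward invariant under the flow of each outward class. If these flows have no common rest point, then a.s. $\{\eta_n\}$ does not converge.*

*(ii) If $(V,J)$ has a unique invariant law, with first marginal $\varpi$, then $t_n^{-1}\sum_{m<n}a_m\delta_{v_m}\to\varpi$ weakly, a.s. If also $V(t)\to\varpi$ in law, uniformly in the initial state, then $v_n\to\varpi$ in law.*

**Theorem 2.3** *Suppose $\epsilon_n/a_n^{1/K}\to\infty$ and $\epsilon_n/a_n^{1/(K+1)}\to\kappa\in[0,\infty)$. Then, uniformly on bounded intervals and in probability, $v^{(n)}$ approaches the solution from $v_n$ of the projected ODE of $\nu^\kappa\beta_K$. If this ODE is globally asymptotically stable, $v_n$ converges in probability to its rest point. Moreover, $\nu^\kappa(v)=\theta(v)$ if and only if $\theta(v)$ gives no mass to $S_K^+$.*

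**Theorem 2.4** *Suppose $\epsilon_n/a_n^{1/(K+1)}\to\infty$. Then a.s. every limit of the shifted interpolated iterates solves the mean ODE. If that ODE is globally asymptotically stable at $\eta^*$, then $\eta_n\to\eta^*$ a.s.*

Theorems 2.1 and 2.3 are proved in Sections 5 and 6. Theorem 2.4 follows from Lemma 4.4 with $k=K+1$ and the Kushner–Clark lemma.

**Proof of Corollary 2.2.** (i) Take $U,U'$ in a countable base of $G_0$ such that the flow of some outward class $i$ maps $\bar U$ into $U'$ at some time $t>0$. From any state in $\bar U\times S_1^-$, the process $J$ can reach $i$ almost immediately and stay there until time $t$. Take a continuous $g$ with $0\le g\le1$ and $\{g>0\}=U'$. By compactness, $\mathbf E_{v,j}g(V(t))\ge c$ on $\bar U\times S_1^-$.

By (2.9) and Lévy's zero-one law, a.s. on $\{v_n\in U\text{ i.o.}\}$ the interpolated path visits $U'$ at arbitrarily late times. There are only countably many pairs $(U,U')$, and the invariance follows.

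(ii) The process $(V,J)$ is Feller on a compact space. Hence, for continuous $g$, the averages $T^{-1}\int_0^T\mathbf E_{v,i}g(V(t))\,dt$ tend to $\int g\,d\varpi$ uniformly in $(v,i)$. Apply (2.9) on consecutive intervals of length $T+o(1)$, use the strong law for bounded martingale differences, and let $T\to\infty$. For the last assertion, apply (2.9) from a time $n'$ with $t_n-t_{n'}\to T$. □

## 3. APPLICATIONS AND EXAMPLES

In both examples $G=[0,1]^2$, and the controller uses the second of two policies with probability $u$. The matrix $P$ is affine in $u$, and the recursion for $u_n$ has the form of the steering algorithm (3.8) of [15].

### Example 3.1: A stable ODE and a uniform limit law

Let $x=(z,s)\in\{0,1\}\times\{-1,1\}$. At every step, $s$ is redrawn independently with $\mathbb P[s=1]=2/5$. The first policy keeps $z$ fixed, and the second redraws it uniformly. Take $f(\eta,x)=(s,z-v)$. Then

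$$F(u,v)=(-\tfrac15,\tfrac12-v),$$

and the mean ODE is globally asymptotically stable at $(0,\frac12)$. The hypotheses of [15] hold except for the recurrence condition at $u=0$.

Here $K=1$, and both values of $z$ give outward classes. The stationary law of (2.4) is geometric with ratio $2/3$ and mean $2$. Hence $\dot V=J-V$, and $J$ flips at rate $\lambda=1+\rho/2$.

The densities $v^{\lambda-1}(1-v)^\lambda$ for $J=0$ and $v^\lambda(1-v)^{\lambda-1}$ for $J=1$ are stationary. Coupling two copies of $J$ gives convergence in law, uniformly in the initial state. By Corollary 2.2, the limit set of $\{v_n\}$ is a.s. $[0,1]$, and $v_n$ tends in law to $\mathrm{Beta}(\lambda,\lambda)$.

In particular, **without a floor, $v_n$ tends in law to the uniform distribution for every gain sequence satisfying (2.2).** For $a_n=1/(n+1)$, the iterate $v_n$ is the sample mean of the cost $z$. This sample mean has no limit, although it tends to $\frac12$ under every fixed $u>0$.

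The construction is general. Let $z$ range over a finite set, take arbitrary Lipschitz fields $f^v=b_z(v)$, and let $z$ switch with probabilities $u\,q_{zz'}(v)/\mathbb EW$. These are valid probabilities when $\mathbb P[s=1]$ is close enough to $\frac12$ from below. Every switched projected ODE with Lipschitz fields and positive Lipschitz rates $q$ is therefore the limit of an algorithm (1.1).

### Example 3.2: The exploration exponent is sharp

Let $S=\{1,\dots,2K\}$. The first policy moves one step away from the middle, staying put at the two ends. The second moves one step toward the other half. Take $f=(-1,-v)$ on the lower half and $f=(\frac12,1-v)$ on the upper half. By symmetry, $F(u,v)=(-\frac14,\frac12-v)$.

The classes at levels $1,\dots,K$ are the two ends, and $Q_K$ switches between them at rate $1$. The solution of (2.7) is $\Theta(w)=(\frac14,\frac12)e^{-w}$. In the regime of Theorem 2.3, therefore,

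$$v_n\to\frac{2e_\kappa}{1+3e_\kappa}<\frac12\quad\text{in probability},\qquad e_\kappa=\int_0^\infty e^{-w}\omega_\kappa(w)\,dw.$$

As $\kappa$ goes from $0$ to $\infty$, this limit increases from $0$ to the value $\frac12$ predicted by the mean ODE. It is wrong for every finite $\kappa$, even though the relaxation time at the floor is of order $\epsilon_n^{-K}=o(1/a_n)$.

## 4. REGULARITY RESULTS AND BASIC ESTIMATES

### The class structure

The first lemma is a version of the reduction process of [7].

**Lemma 4.1** *The hierarchy (2.3) has the properties stated in Section 2, and its matrices are Lipschitz in $v$. There are matrices $\Psi_k=\psi_k+O(u)$ and $H_k=O(u)$, polynomial in $u$ with Lipschitz coefficients, such that $\Psi_k\mathbf 1=\mathbf 1$ and*

$$(P-I)\Psi_k=u^k\psi_kQ_k+O(u^{k+1}),\tag{4.1}$$

$$(P-I)H_k=u^k(\psi_k\pi_k-I)+O(u^{k+1}).\tag{4.2}$$

**Proof.** Fix $v$, and start with $\Psi_0=I$ and $H_0=0$. Given level $k$, put $Z_k=(A_kB_k-Q_k)^{-1}$, so that $Q_kZ_k=A_kB_k-I$. Since $Q_kA_k=0$, we have $(P-I)\Psi_kA_k=u^{k+1}C_k+O(u^{k+2})$ for some $C_k$ with $C_k\mathbf 1=0$. Define

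$$H_{k+1}=u(H_k+\Psi_kZ_k\pi_k),\qquad\Psi_{k+1}=\Psi_kA_k+H_{k+1}C_k,\qquad Q_{k+1}=\pi_{k+1}C_k.$$

Substitution gives (4.1)–(4.2) at level $k+1$.

For $k\ge1$, (4.1) reads $P\Psi_k=\Psi_k(I+u^kQ_k)+O(u^{k+1})$. Iterating and using $\pi_k\psi_k=I$ gives the limit in (2.3). Thus $e^{tQ_k}$ is stochastic, $Q_k$ is a generator, and the induction continues.

Next put $\delta=u^{k-1/2}$ and $\hat R=\delta((1+\delta)I-P)^{-1}$. This matrix is stochastic, and $\hat R(P-I)=\delta(\hat R-I)$. Multiplying (4.1) and (4.2) by $\hat R$ gives, as $u\downarrow0$,

$$\hat R\psi_k\to\psi_k,\qquad \hat R-\hat R\psi_k\pi_k\to0.$$

Hence $\hat R\to\psi_k\pi_k$.

By the matrix-forest theorem [5], each entry of $\hat R$ is a ratio of polynomials, with nonnegative coefficients, in $\delta$ and the off-diagonal $p_{xy}$. Whether its limit vanishes therefore depends only on the orders in (A1). The recurrent classes of $\psi_k\pi_k$ are the supports of the rows of $\pi_k$, so these sets do not depend on $v$. Consequently $A_k,B_k,Z_k$ solve nonsingular linear systems with Lipschitz coefficients, and are Lipschitz by induction.

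The matrix $\hat Z=(I-P+\mathbf 1\pi)^{-1}$ is rational in $u$, and $\hat R-\mathbf 1\pi=\delta(I-\hat R)\hat Z$. For large $k$ this tends to zero, so $\psi_k\pi_k$ has rank one and $|S_k|=1$.

Finally, the tree formula writes $\pi(\eta)$ as a ratio of polynomials in $u$. The denominator is positive for $u>0$, and its order at $0$ does not depend on $v$. Cancelling that power of $u$ shows that $\pi$ is Lipschitz on $G$. Multiplying (4.2) for $k=K+1$ by $\pi(\eta)$ gives $\pi(0,v)=\pi_{K+1}$. □

**Lemma 4.2** *The space $\mathcal D(v)$ has dimension $|S_1^-|$ and depends continuously on $v$. Problem (2.7) has a unique solution. The weights $\nu^\kappa$ are Lipschitz in $v$, and the last assertion of Theorem 2.3 holds.*

**Proof.** For $\delta>0$, Gershgorin's theorem shows that $N_k+\delta\Lambda_k^{-1}$ has exactly $|S_k^-|$ eigenvalues in the open left half-plane and $|S_k^+|$ in the right one. It also shows that $0$ is the only eigenvalue of $N_k$ on the imaginary axis.

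The right and left null vectors of $N_k$ are spanned by the columns of $A_k$ and the rows of $B_k\Lambda_k$. Since $B_k\Lambda_kA_k=\Lambda_{k+1}$ is invertible, the eigenvalue $0$ is semisimple. It splits into the eigenvalues $\delta/\alpha_{k+1}(j)+o(\delta)$, $j\in S_{k+1}$. Thus $N_k$ has $|S_k^-|-|S_{k+1}^-|$ eigenvalues on the left and $|S_k^+|-|S_{k+1}^+|$ on the right. These numbers do not depend on $v$, so the spectral projections are Lipschitz.

Each $\psi_k$ is injective, and $D_k$ meets $\ker N_k=\operatorname{range}A_k$ only at $0$. The sum defining $\mathcal D$ is therefore direct. Its dimension telescopes to $|S_1^-|$, because $|S_{K+1}^-|=1$.

The decaying solutions of $\Theta'\Lambda_K=\Theta Q_K$ form a space of dimension $|S_K^+|$. For any of them,

$$\frac d{dw}\sum_i\alpha_K(i)|\Theta_i|=\sum_i\operatorname{sgn}(\Theta_i)(\Theta Q_K)_i\le0\quad\text{a.e.}$$

The sum on the left tends to $0$, so it is nonnegative at $w=0$. If $\Theta(0)$ vanishes on $S_K^+$, this forces $\Theta=0$. Hence (2.7) has a unique solution, which is Lipschitz in $v$ and decays exponentially.

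Finally, $\Theta(w)\alpha_K$ is constant in $w$, hence zero. If $z$ is the denominator in (2.8), integration by parts gives $z\,\nu^\kappa\alpha_K=\bar\alpha$. So $z$ is bounded below and $\nu^\kappa$ is Lipschitz. If $\theta$ charges $S_K^+$, then $\Theta(0)\neq0$, so $z<1$ and $\nu^\kappa\ne\theta$. Otherwise $\Theta=0$ and $\nu^\kappa=\theta$. □

### Averaging

In a *restart*, the algorithm is started at time $n$ from a deterministic state, which may depend on $n$, and $n\to\infty$ along some sequence. A limit valid for all restarts with given properties holds uniformly over such states, by a subsequence argument. The strong Markov property then allows its use at stopping times where those properties hold in probability.

The *window of length $T$* consists of the $m\ge n$ with $t_m\le t_n+T$. By (2.2), $a_m\ge c_Ta_n$ on it, so it contains $O(1/a_n)$ steps. A bounded sequence $Y_m$ is *negligible* if, for each $T$, the maximum of $|\sum_{l=n}^ma_lY_l|$ over this window tends to zero.

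We use the Kushner–Clark lemma [12] in the following form. Suppose $\xi_{m+1}=\Pi\{\xi_m+a_m(b(\xi_m)+Y_m)\}$ on a compact convex set, with $b$ Lipschitz and $Y$ negligible. Then every limit of the shifted interpolated paths solves the projected ODE of $b$. That ODE has unique solutions, depending continuously on the initial point.

**Lemma 4.3** *Let $Y_m$ be bounded and $\mathcal F_{m+1}$-measurable. Let $h_m$ be adapted, with $|h_m|\le Ca_m^{-\gamma}$ for some $\gamma\in[0,1)$. If $e_m=\mathbb E[Y_m+h_{m+1}-h_m\mid\mathcal F_m]$ is bounded, then $Y_m-e_m$ is negligible, a.s. and, for restarts, in probability.*

**Proof.** Cut the window into blocks of $L=\lceil a_n^{-\gamma'}\rceil$ steps, where $\gamma<\gamma'<1$. Given the past at the start of a block, the sum of $Y_m-e_m$ over the block has mean $O(a_n^{-\gamma})=o(L)$. The gains on a block are constant up to a factor $1+o(1)$.

The weighted block sums are $O(a_nL)$, and there are $O(1/(a_nL))$ of them. Azuma's inequality bounds the probability of any fixed deviation by $C\exp(-c/(a_nL))=O(a_n^2)$, which is summable. □

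**Lemma 4.4** *(a) We have $u_n\to0$ a.s. For a restart with $u_n\to0$, the maximum of $u_m$ over any fixed window tends to zero in probability.*

*(b) Let $k=1$, or let $2\le k\le K+1$ and $\epsilon_n^k/a_n\to\infty$. For Lipschitz $g$, the sequence*

$$g(\eta_m,X_{m+1})-\big(\psi_k\pi_kg(0,v_m,\cdot)\big)(X_m)$$

*is negligible, a.s. and, for restarts with $u_n\to0$, in probability.*

**Proof.** (a) Let $\chi(u)$ be Lipschitz and vanish near $0$. Apply Lemma 4.3 with

$$Y_m=\chi(u_m)\big(f(\eta_m,X_{m+1})-F(\eta_m)\big),\qquad h_m=(\chi\hat ZPf)(\eta_m)(X_m).$$

Since $\chi\hat Z$ is Lipschitz, $e_m=O(a_m)$. Hence every limit path solves the mean ODE while $u>0$.

By (A4) and compactness, these paths reach the wall within a fixed time. They cannot leave it, because $F^u<0$ near the wall. Both assertions follow.

(b) Take for $Y_m$ the stated sequence, and put $h_m=\big(u_m^{-k}H_k(\eta_m)P_0g(0,v_m,\cdot)\big)(X_m)$. The matrix $u^{-k}H_k$ is $u^{1-k}$ times a Lipschitz matrix. Thus $|h_m|\le Ca_m^{-(k-1)/k}$, and the matrix changes by $o(1)$ in one step. By (4.2) and $\pi_kP_0=\pi_k$, we get $e_m=O(u_m)+o(1)$. Now use (a). □

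### Test functions near the wall

While $u_m\le\frac12$ and $m$ is large,

$$u_{m+1}=u_m+a_m\big(f^u(\eta_m,X_{m+1})+r_m\big),$$

where $0\le r_m\le C$, and $r_m>0$ only if $u_{m+1}=\epsilon_{m+1}$. The natural height at level $k$ is

$$w_m^k=\frac{u_m^{k+1}-\epsilon_m^{k+1}}{(k+1)a_m},\qquad W_m:=w_m^0.$$

From (2.2) and Taylor's formula,

$$W_{m+1}=[W_m+f^u(0,v_m,X_{m+1})]^++O(u_m+a_m),\tag{4.3}$$

$$w_{m+1}^k-w_m^k=u_m^k\big(f^u(0,v_m,X_{m+1})+r_m\big)+O(u_m^{k+1}+a_m),\qquad k\ge1.\tag{4.4}$$

Given $1\le k\le K$ and a $C^2$ function $\phi:[0,\infty)\to\mathbb R^{S_k}$, define

$$\Phi_m=\big[\Psi_k\phi(w_m^k)+H_kP_0\operatorname{diag}(f^u)\psi_k\phi'(w_m^k)\big](X_m).$$

Here $\Psi_k,H_k$ are evaluated at $\eta_m$, and the other matrices at $(0,v_m)$. On the segments joining $w_m^k$ to the possible values of $w_{m+1}^k$, let $c_m$ bound $\max_{i,j}|\phi_i-\phi_j|+|\phi'|$, and let $c_m'$ bound $|\phi''|$.

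**Lemma 4.5** *We have $\Phi_m=(\psi_k\phi(w_m^k))(X_m)+O(u_mc_m)$, and*

$$\begin{aligned}\mathbb E[\Phi_{m+1}-\Phi_m\mid\mathcal F_m]={}&u_m^k\big[\psi_k(\Lambda_k\phi'+Q_k\phi)(w_m^k)\big](X_m)\\&+u_m^k\,\mathbb E\big[r_m(\psi_k\phi'(w_m^k))(X_{m+1})\mid\mathcal F_m\big]\\&+O\big(c_m(u_m^{k+1}+a_m)+c_m'(u_m+a_m)(u_m^k+a_m)\big).\end{aligned}\tag{4.5}$$

**Proof.** Since $\Psi_k\mathbf 1=\mathbf 1$ and $Q_k\mathbf 1=0$, the errors involve $\phi$ itself only through differences of its coordinates. The first assertion follows.

Up to the stated error, (4.1) and (4.4) show that the first term of $\Phi$ contributes the term containing $r_m$, together with

$$u_m^k\big[\psi_kQ_k\phi+P_0\operatorname{diag}(f^u)\psi_k\phi'\big](X_m).$$

Since $H_k=O(u)$ is Lipschitz, the arguments of the second term can be frozen during one step, with the same error. By (4.2), that term contributes

$$u_m^k\big[(\psi_k\pi_k-I)P_0\operatorname{diag}(f^u)\psi_k\phi'\big](X_m).$$

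Add these and use $\pi_kP_0\operatorname{diag}(f^u)\psi_k=\Lambda_k$. □

Consider a restart with $u_n\to0$ and $v_n\to v$. On a window of small length $\delta$, we have $u_m+|v_m-v|\le C\delta$ for large $n$. At level $K$, take the *linear test function*

$$\phi(w)=(w+C)\mathbf 1+Z_K\alpha_K,\tag{4.6}$$

with coefficients frozen at $v$ and $C$ large. At $v$ it satisfies $\Lambda_K\phi'+Q_K\phi=\bar\alpha\mathbf 1$. Thus, for small $\delta$, $\Phi_m$ is comparable to $1+w_m^K$ and

$$\mathbb E[\Phi_{m+1}-\Phi_m\mid\mathcal F_m]\le-cu_m^K+Ca_m+u_m^K\,\mathbb E[r_m\mid\mathcal F_m].\tag{4.7}$$

**Lemma 4.6** *For such a restart, let $\sigma$ be the first $m\ge n$ with $w_m^K\le1$. Then $\mathbb E[(t_\sigma-t_n)\wedge\delta]\le Cu_n$.*

**Proof.** For $m<\sigma$ in the window, $r_m=0$, $a_m=o(u_m^K)$ and $u_m^{K+1}\ge ca_n\Phi_m$. The drift in (4.7) is therefore at most $-c(a_n\Phi_m)^{K/(K+1)}$. By concavity, $(a_n\Phi_m)^{1/(K+1)}$ has drift at most $-ca_n$. Its initial value is $O(u_n)$ if $\sigma>n$. Apply optional stopping. □

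## 5. A PROOF OF THEOREM 2.1

In this section $\epsilon_n/a_n\to\rho$. Then $r_m>0$ forces $u_m=O(a_m)$, so the term containing $r_m$ in (4.5) is $O(c_ma_m)$. We study the excursions between outward classes first, and then the sojourns in them.

**Lemma 5.1** *Consider a restart with $u_n\to0$ and $v_n\to v$, and let $\tau$ be its first landing time.*

*(a) We have $t_\tau-t_n\to0$ in probability.*

*(b) The matrix $\Gamma$ is well defined, stochastic and continuous in $v$. If $u_n=o(\sqrt{a_n})$ and $X_n=y$, then $\mathbb P[X_\tau\in j]\to\Gamma_{yj}(v)$.*

**Proof.** (a) By Lemma 4.6 we may assume $w_n^K\le1$. All sums below are over a window of small fixed length $\delta$.

Choose $s>0$ so that the eigenvalues of each $N_k(v)$ on $D_k$ have real part less than $-s$. Then $Q_k-s\Lambda_k$ is invertible. For

$$\phi(w)=-e^{-sw}(Q_k-s\Lambda_k)^{-1}\mathbf 1,$$

with coefficients frozen at $v$, the process $\Phi$ is bounded and has drift at most $-\frac12u_m^ke^{-sw_m^k}+Ca_m$. Together with (4.7), this gives

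$$\mathbb E\sum u_m^K\le C,\qquad\mathbb E\sum u_m^ke^{-sw_m^k}\le C\quad(1\le k\le K).\tag{5.1}$$

If $w_m^{k-1}>M$, then $u_m^k\ge Ma_m$. Hence

$$\mathbb E\sum a_m1\{w_m^{K-1}>M\}\le\frac CM,\qquad \mathbb E\sum a_m1\{w_m^{k-1}>M',\ w_m^k\le M\}\le\frac{Ce^{sM}}{M'}.$$

Descending through the levels yields

$$\lim_{M\to\infty}\limsup_n\mathbb E\sum a_m1\{W_m>M\}=0.\tag{5.2}$$

Let $O$ be the union of the outward classes, and fix $M$. There is an $L$ such that, under $P_0(v')$ and from any state of $O$, the sum of $f^u(0,v',\cdot)$ over $L$ steps is below $-M-1$ with probability at least $\frac34$. This holds uniformly in $v'$, by the Poisson equation and Chebyshev's inequality.

Thus, for large $n$, a visit to $\{X_m\in O,\ W_m\le M\}$ is followed within $L$ steps by a landing with probability at least $\frac12$. The expected number of such visits before $\tau$ is at most $2L$. With (5.2), this gives

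$$\mathbb E\sum_{m<\tau}a_m1\{X_m\in O\}\to0.\tag{5.3}$$

For $C_1$ large, $g=f^u+C_11_O$ satisfies $\pi_1g\ge c\mathbf 1$. Let $\tau'$ be the smaller of $\tau$ and the end of the window. By Lemma 4.4, (5.3) and $r_m\ge0$,

$$c(t_{\tau'}-t_n)\le\sum_{m<\tau'}a_mg(\eta_m,X_{m+1})+o_P(1)\le u_{\tau'}+o_P(1)=o_P(1).$$

This proves (a).

(b) Let $g=b\mathbf 1+\sum_k\psi_k\xi_k\in\mathcal D(v)$, with $\xi_k\in D_k$. At level $k$ use $\phi(w)=e^{wN_k(v)}\xi_k$. This function solves $\Lambda_k\phi'+Q_k\phi=0$ at $v$, and it and its derivatives are $O(e^{-sw})$. Also,

$$u_m^{k+1}e^{-sw_m^k}=\big(\epsilon_m^{k+1}+(k+1)a_mw_m^k\big)e^{-sw_m^k}=O(a_m).$$

The corresponding bounded process $\Phi^k$ therefore has drift

$$O\big(|v_m-v|\,u_m^ke^{-sw_m^k}+a_m\big).$$

By (5.1), its expected total absolute drift on a window of length $\delta'\le\delta$ is $O(\delta')+o(1)$.

Since $u_n=o(\sqrt{a_n})$, all $w_n^k$ with $k\ge1$ tend to zero. All $w_\tau^k$ vanish. So $b+\sum_k\Phi^k$ equals $g(y)+o(1)$ at time $n$, and $g(X_\tau)+o_P(1)$ at time $\tau$. Optional stopping, part (a), and the limit $\delta'\downarrow0$ give

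$$\mathbb E[g(X_\tau);\tau<\infty]\to g(y).\tag{5.4}$$

Every $g\in\mathcal D(v)$ is constant on each class of $S_1$. Since $y$ is arbitrary, (5.4) shows that $g$ is determined by its values on the outward classes. By Lemma 4.2, the restriction map $\mathcal D(v)\to\mathbb R^{S_1^-}$ is a bijection with inverse continuous in $v$. Taking $g=\Gamma_{\cdot j}$ in (5.4) completes the proof. □

**Lemma 5.2** *Consider a restart with $u_n=\epsilon_n$, $v_n\to v$ and $X_n$ in an outward class $i$. Let $\sigma$ be the exit time of $X$ from $i$, and put $\zeta_n=t_\sigma-t_n$. Let $V$ solve the projected ODE of $\beta_1(\cdot,i)$ from $v$.*

*(a) On any fixed window, $\max_{m\le\sigma}\big(|v_m-V(t_m-t_n)|+u_m/\sqrt{a_m}\big)\to0$ in probability.*

*(b) The rates $\lambda_{iy}$ are continuous. With $\lambda_i=\sum_{y\notin i}\lambda_{iy}$,*

$$\mathbb P[\zeta_n\le t,\ X_\sigma=y]\to\int_0^t\lambda_{iy}(V(t'))\exp\Big(-\int_0^{t'}\lambda_i(V(t''))\,dt''\Big)dt'.$$

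**Proof.** (a) Put $U_m=W_m+\big(Z_0P_0f^u(0,v_m,\cdot)\big)(X_m)$, and let $\vartheta$ be the first time that $u_m>\delta$. Before $\sigma\wedge\vartheta$, the increments of $U$ are bounded. When $W_m\ge C$, (4.3) shows that its drift is $\alpha_1(v_m,i)+O(\delta)\le-c$.

For small $s>0$, it follows that $\mathbb E[e^{sU_{m+1}}\mid\mathcal F_m]\le(1-c)e^{sU_m}+C$ on $\{m<\sigma\wedge\vartheta\}$. Hence

$$\mathbb E[e^{sW_m};\ m\le\sigma\wedge\vartheta]\le C.\tag{5.5}$$

The window has $O(1/a_n)$ steps. With probability tending to one, therefore, $W_m\le a_n^{-1/4}$ for all $m\le\sigma$ in it. This proves the assertion about $u_m$. The one about $v_m$ follows from Lemma 4.4(b) with $k=1$ and the Kushner–Clark lemma.

(b) Let $\mathcal L_v$ be the transition kernel of (2.4). The same drift inequality gives its stationary law an exponential moment, uniformly in $v$. Uniqueness and the continuity of $\mathcal L_v$ then show that $\lambda_{iy}$ is continuous.

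Let $\sigma'$ be the smaller of $\sigma$ and the first time that $W_m>a_n^{-1/4}$. On a window of length $T$, form the random measures

$$\sum_{m<\sigma'}a_m\delta_{(t_m-t_n,W_m,X_m)}.$$

By (5.5), they are tight and $W$ is uniformly integrable under their means.

For bounded Lipschitz $g$, apply Lemma 4.3 with $Y_m=0$ and $h_m=g(W_m,X_m)$. By (4.3), the sequence $(\mathcal L_{v_m}g-g)(W_m,X_m)$ is negligible. Every joint limit in law of these measures and $\zeta_n\wedge T$ thus has the form $(1\{t<\zeta\}\,dt\,\mu_t,\ \zeta)$, where $\mu_t$ is invariant for $\mathcal L_{V(t)}$ for a.e. $t<\zeta$. So $\mu_t$ is the stationary law used in (2.5).

For $m<\sigma'$ and $y\notin i$,

$$p_{X_my}(\eta_m)=a_m\big[(\rho+W_m)\,\partial_up_{X_my}(0,v_m)+o(1)\big].$$

Summing these conditional exit probabilities and taking expectations gives

$$\mathbb P[\zeta_n\le t,\ X_\sigma=y]-\int_0^t\lambda_{iy}(V(t'))\,\mathbb P[\zeta_n>t']\,dt'\to0.$$

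Sum over $y$. Gronwall's inequality shows that $\mathbb P[\zeta_n>t]\to\exp(-\int_0^t\lambda_i(V))$, and (b) follows. □

**Proof of Theorem 2.1.** Consider a restart with $u_n\to0$ and $v_n\to v$. By Lemma 5.1(a), the first landing occurs after a vanishing amount of ODE time.

From then on, apply Lemmas 5.2 and 5.1 alternately. Lemma 5.2(a) provides the condition $u=o(\sqrt a)$ needed at each exit. The coordinate $v$ moves at bounded speed, so it changes by $o_P(1)$ during each excursion.

By induction, any fixed number of sojourns within a bounded window converges in law to the corresponding sojourns of the following process. It follows the flow of class $i$, exits to $y$ at rate $\lambda_{iy}(V)$, and immediately enters class $j$ with probability $\Gamma_{yj}(V)$. This process is $(V,J)$. Its exit rates are bounded, so it has finitely many sojourns in bounded time. Its law is also continuous in the starting point. Hence

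$$\mathbb E\big[\mathcal G(v^{(n)})-\mathbf E_{v_n,J_n}\mathcal G(V)\big]\to0.$$

By compactness of $G_0$, this holds for every restart with $u_n\to0$. Almost every path of the algorithm provides such a sequence of starting states, by Lemma 4.4(a). The Markov property now gives (2.9). □

## 6. A PROOF OF THEOREM 2.3

Drop the level index $K$ from $w_m^K,\psi_K,\Lambda_K,Q_K,\alpha_K$. The main step is a time average over short windows.

**Lemma 6.1** *Consider a restart with $u_n\to0$ and $v_n\to v$. Let $d_n\to0$, with $d_n/u_n\to\infty$ and $d_n\epsilon_n^K/a_n\to\infty$. The average of the rows $\psi(X_m,\cdot)$ over the window of length $d_n$ tends to $\nu^\kappa(v)$ in probability.*

**Proof.** By Lemma 4.6, we may discard an initial part of length $o_P(d_n)$ and assume $w_n\le1$. Uniformly on the window, $u_m\to0$, $v_m\to v$, $a_m\sim a_n$, $\epsilon_m\sim\epsilon_n$ and $a_m=o(u_m^K)$.

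*Step 1: a balance equation.* Put $\Sigma=\sum u_m^K$, which has a deterministic lower bound tending to infinity. Define

$$\mu^n(\cdot,i)=\frac1\Sigma\sum u_m^K\psi(X_m,i)\,\delta_{w_m},\qquad \ell_i^n=\frac1\Sigma\sum u_m^K\,\mathbb E[r_m\psi(X_{m+1},i)\mid\mathcal F_m].$$

Then $\mu^n$ is a probability measure, and $\ell^n$ is bounded and nonnegative.

Take a test function, possibly depending on $n$, for which $c_m$ is bounded and $u_mc_m'\to0$ uniformly. Over any interval, the change of $\Phi$ and the sum of its drifts are at most $C(1+\sum u_m^K)$. So its martingale part, sampled when the running sum of $u_m^K$ passes successive integers, has bounded increments. By Azuma's inequality and a union bound, this martingale is $o_P(\Sigma)$.

In the term of (4.5) containing $r_m$, we may replace $\phi'(w_m)$ by $\phi'(0)$, since $r_m>0$ implies $w_{m+1}=0$. With matrices frozen at $v$, we obtain

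$$\frac{\Phi_{\rm end}-\Phi_n}{\Sigma}=\int(\Lambda\phi'+Q\phi)\,d\mu^n+\ell^n\phi'(0)+o_P(1).\tag{6.1}$$

*Step 2: the limit of $\mu^n$.* Let $(\mu,\ell)$ be a limit in law, where $\mu$ may charge $w=\infty$. Let $\hat\mu(s)$ be its row vector of Laplace transforms. The functions $e^{-sw}\xi$ and the linear test function (4.6) give, a.s.,

$$\hat\mu(s)(Q-s\Lambda)=s\ell\quad(s>0),\qquad \bar\alpha+\ell\mathbf 1\ge0.\tag{6.2}$$

Letting $s\downarrow0$ shows that $\hat\mu(0+)=b\theta$ for some $b\le1$. Multiplying the first relation by $\mathbf 1$ gives $-\hat\mu(s)\alpha=\ell\mathbf 1$. Thus $b|\bar\alpha|=\ell\mathbf 1\ge|\bar\alpha|$, so $b=1$ and there is no mass at infinity.

Letting $s\to\infty$ gives $\ell=-\mu(\{0\},\cdot)\Lambda$. Since $\ell\ge0$, there is no atom at $(0,i)$ for $i\in S_K^+$.

If $\Theta$ denotes the tails of $\mu$, then $\hat\mu(s)=\theta-s\hat\Theta(s)$. The first relation in (6.2) becomes

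$$(s\hat\Theta(s)-\Theta(0))\Lambda=\hat\Theta(s)Q.$$

Hence $\Theta$ solves (2.7), and $\mu^n$ converges weakly, in probability, to the fluid queue law.

*Step 3: removing the weights $u_m^K$.* Put $w_*=\epsilon_n^{K+1}/((K+1)a_n)$ and $\omega^n(w)=(1+w/w_*)^{-K/(K+1)}$. Uniformly on the window,

$$w_m+w_*\sim\frac{u_m^{K+1}}{(K+1)a_n},\qquad(\epsilon_n/u_m)^K\sim\omega^n(w_m).\tag{6.3}$$

The required average is therefore, up to $o(1)$, the normalization of the vector $\int\omega^n(w)\,\mu^n(dw,\cdot)$. If $\kappa>0$, then $\omega^n\to\omega_\kappa$ uniformly, and the proof is complete.

Suppose $\kappa=0$. Fix $\delta>0$, and take the test function with

$$\phi(0)=0,\qquad\phi_i'(w)=\frac1{\alpha(i)}\,\frac w{w+w_*}\,e^{-w/\delta}.$$

Here $|\phi|\le C\delta$ and $\phi'(0)=0$. By (6.3), $u_mc_m'\le Ca_n/u_m^K+Cu_m/\delta\to0$, so (6.1) applies. Since $1-\omega^n(w)\le w/(w+w_*)$, it gives

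$$\int(1-\omega^n)e^{-w/\delta}\,d\mu^n\le C\delta+o_P(1).$$

Also, $\omega^n(w)(1-e^{-w/\delta})\to0$ uniformly, because $w_*\to0$. Thus $\int|\omega^n-e^{-w/\delta}|\,d\mu^n\le C\delta+o_P(1)$.

Let $n\to\infty$ and then $\delta\downarrow0$. We get $\int\omega^n(w)\,\mu^n(dw,i)\to\mu(\{0\},i)$, which is the assertion for $\kappa=0$. □

**Proof of Theorem 2.3.** Fix $T$. By Lemma 4.4(a), there are $\delta_n\to0$ such that $u_m\le\delta_n$ on the window of length $T$, with probability tending to one. Choose $d_n\to0$ so slowly that $d_n/\delta_n\to\infty$ and $d_n\inf_{m\ge n}\epsilon_m^K/a_m\to\infty$.

Cut the window into pieces of length about $d_n$. Lemma 6.1 applies uniformly to the pieces that start with $u\le\delta_n$. The averages are bounded, so its convergence also holds in mean. Summing over the pieces shows that

$$(\psi_K\beta_K)(v_m)(X_m)-(\nu^\kappa\beta_K)(v_m)$$

is negligible in probability. By Lemma 4.4(b) with $k=K$, so is $f^v(\eta_m,X_{m+1})-(\nu^\kappa\beta_K)(v_m)$. The Kushner–Clark lemma gives the first assertion.

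A globally asymptotically stable rest point attracts the compact set $G_0$ uniformly, which gives the second. The last assertion was proved in Lemma 4.2. □

## 7. CONCLUDING REMARKS

For $K=1$, the three theorems cover every floor satisfying (2.2) for which $\epsilon_n/a_n$ and $\epsilon_n/\sqrt{a_n}$ have limits in $[0,\infty]$. The limit is a switched ODE for floors of order $a_n$ or smaller. For larger floors up to order $\sqrt{a_n}$, it is an ODE with the weights $\nu^\kappa$. Beyond that, it is the mean ODE. For $K\ge2$, floors with $a_n\ll\epsilon_n\lesssim a_n^{1/K}$ are not treated.

The second half of (A4) is used only to prove that $u_n\to0$ a.s. Without it, (2.9) still holds a.s. on the event $\{u_n\to0\}$.

Two other cases remain outside these results. If a class drift vanishes, the queues used here become critical. If reducibility occurs on a face of higher codimension, they are replaced by queueing networks. In either case the limit would have to be determined by other means, for instance by combining the present estimates with the weak convergence methods of [13].
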